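# One Ranking for Every Contingency: The Exact Cost of Not Knowing Which Saturations Will Be Feasible

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of treatment saturations tells a planner what to implement when only part of the menu remains feasible. We ask how much is lost by reporting a ranking without knowing the probabilities of the feasible sets. In the Gaussian limit of a saturation experiment, the worst-case cost is a factor of exactly $\{(1+\sqrt5)/2\}^{5/2}=3.3301\ldots$ in maximum regret. The empirical success (ES) ranking is within this factor of the minimax regret for every menu, covariance and distribution of feasible sets. No ranking that ignores this distribution has a smaller guarantee over all menus, even in balanced experiments with independent, equally precise arms. With four saturations the factor is below 1.75. For choosing one treatment under an arbitrary covariance, the worst-case factor of ES lies between 2 and 3.331.

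## 1. Introduction

A saturation experiment compares policies that treat different shares of a village, school or labour market. By the time its results are used, budgets or regulations may have excluded some of those policies. Han, Owusu and Shin (2026), henceforth HOS, therefore propose reporting a ranking. They evaluate it by the welfare-weighted Kendall loss. They show that the empirical success (ES) ranking, which sorts efficient welfare estimates, is within a factor of 1.42 of the local asymptotic minimax regret.

As HOS observe, this loss corresponds to one description of the future: exactly two saturations survive, and all pairs are equally likely. A budget cap or a capacity constraint produces other feasible sets with other probabilities. We call the distribution of the feasible set a *feasibility law*. An analyst who knew the law could tailor the ranking to it, but the analyst will rarely know it. What does this ignorance cost, and which ranking keeps the cost lowest?

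Our first result bounds the cost for ES. Under any feasibility law and any covariance, its maximum regret is at most $1/\beta$ times the minimax regret of an analyst who knows the law, where
$$
\beta=\max_{\tau>0}\Bigl\{\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Bigr\}
=\Bigl(\frac{1+\sqrt5}{2}\Bigr)^{-5/2},\qquad \frac1\beta=3.33019\ldots \tag{1}
$$
The maximum is attained at $\tau^2=(\sqrt5-1)/2$. The bound improves when feasible sets are small, and for pairs it gives the factor of HOS.

Our main result is that no ranking chosen without knowledge of the law can improve on the universal constant $1/\beta$. The obstruction already appears with independent arms of equal precision. In that experiment ES is exactly minimax for the Kendall loss and for every fixed feasible set. We nevertheless construct feasibility laws under which an empirical Bayes ranking has only about 30% of the maximum regret of ES, with no restriction on the welfare vector. A symmetry argument then shows that every ranking rule does equally badly under some relabelling of the law.

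The construction relies on uncertainty about how many options survive. A good option that is rare enough to be overlooked in a small feasible set recurs many times in a large one, where it is found. Welfare therefore cannot be least favourable at all sizes together. We quantify this through an inequality for Gaussian mixtures, and the maximization in (1) reappears in it.

The analysis builds on the treatment choice literature begun by Manski (2004) and on the local asymptotics of Hirano and Porter (2009). The closest work is HOS, from which we take the model, its limit experiment and the Gaussian prior that produces (1). Exact optimality of ES under symmetry is established by Eaton (1967) and Masten (2023). Gupta and Miescke (1986) study selection with unequal variances, and Joo (2025) characterizes minimax regret selection under a general covariance. Ishihara and Kurisu (2022) study shrinkage rules when welfare differences are restricted. These papers fix the decision problem, whereas we require one rule to serve all feasibility laws.

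Several other ideas are borrowed. Treating a ranking as a policy for changing feasible sets is standard for sleeping experts (Kleinberg, Niculescu-Mizil and Sharma, 2010). The ratio to a better-informed minimax rule is the adaptation criterion of Armstrong, Kline and Sun (2025). Our informed ranking corrects the winner's curse with an upper-tail version of Tweedie's formula (Robbins, 1956; Efron, 2011), in the spirit of Gu and Koenker (2023).

The Appendix contains the proofs.

## 2. Setting

### 2.1 The experiment

There are $K\ge2$ saturations. The analyst observes
$$X=h+Z,\qquad Z\sim\mathcal N(0,V),$$
where the local welfare vector $h\in\mathbb R^K$ is unrestricted and $V$ is known and positive definite. HOS derive this limit from a two-stage experiment with arbitrary interference within clusters. Section 4.4 transfers our results to that experiment.

A ranking $d$ is a strict order on $\{1,\dots,K\}$. A rule $\delta$ maps $X$ to a possibly randomized ranking, and $\delta_{\rm ES}$ sorts the coordinates of $X$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

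### 2.2 Feasibility laws and the loss

A feasibility law $p$ is a distribution on nonempty subsets of the menu that is not concentrated on singletons. The feasible set $A\sim p$ is independent of the data. The planner implements $d(A)$, the highest-ranked member of $A$, and incurs the loss
$$L_p(d,h)=\sum_A p(A)\Bigl\{\max_{k\in A}h_k-h_{d(A)}\Bigr\}.$$
Risk, maximum regret and minimax regret are
$$\mathcal R_p(\delta,h)=\mathbb E_hL_p(\delta(X),h),\qquad M_p(\delta,V)=\sup_h\mathcal R_p(\delta,h),\qquad \mathcal R_p^*(V)=\inf_\delta M_p(\delta,V).$$

**Example 2.1.** (a) The uniform law on pairs gives the Kendall loss of HOS, divided by the number of pairs. (b) A point mass on the whole menu gives treatment choice regret. (c) A random budget cap gives a law on the sets $\{1,\dots,k\}$. □

**Lemma 2.1 (Bayes representation).** *For every $p$ and $V$,*
$$\mathcal R_p^*(V)=\sup_\Pi\sum_Ap(A)\Bigl\{\mathbb E\max_{k\in A}h_k-\mathbb E\max_{k\in A}\mathbb E(h_k\mid X)\Bigr\},\tag{2}$$
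*where the supremum is over finitely supported priors $\Pi$ for $h$.*

The expression in (2) is also the Bayes risk of a planner who chooses after seeing $A$. When $p$ is known, committing to a ranking therefore costs nothing.

### 2.3 Rankings that do not depend on the law

We measure a rule by its worst performance relative to an analyst who knows the law:
$$\Gamma(\delta,V)=\sup_p\frac{M_p(\delta,V)}{\mathcal R^*_p(V)},\qquad \Gamma^*(V)=\inf_\delta\Gamma(\delta,V).$$
The rule may depend on $V$ but not on $p$. Thus $\Gamma^*(V)$ is the cost of not knowing the feasibility law.

## 3. Regret bounds for every feasibility law

This section bounds the minimax regret and the regret of ES by multiples of one quantity, the expected largest estimation error in the feasible set:
$$W_p(V)=\sum_Ap(A)\,\mathbb E\max_{k\in A}Z_k.$$
Let $\chi_n$ be the length of a standard normal vector in $\mathbb R^n$, and put
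$$\gamma_n=\frac{\sup_{y\ge0}y\,\mathbb P(\chi_n>y)}{\mathbb E\chi_n}.$$
Markov's inequality gives $\gamma_n\le1$.

**Theorem 3.1 (Uniform near-minimaxity).** *Let $V$ be positive definite, and let $p$ be supported on sets with at most $r$ elements.*

*(i) (Lower bound.) $\mathcal R_p^*(V)\ge\beta W_p(V)$.*

*(ii) (Upper bound.) $M_p(\delta_{\rm ES},V)\le\gamma_{r-1}W_p(V)$.*

*(iii) (Factor.) $M_p(\delta_{\rm ES},V)\le(\gamma_{r-1}/\beta)\,\mathcal R_p^*(V)$. In particular, $\Gamma(\delta_{\rm ES},V)\le1/\beta$.*

Part (i) applies the prior of HOS to the new loss. Part (ii) refines the familiar bound by an expected maximum, used for example by Manski and Tetenov (2016). The resulting factors are as follows.

| Largest feasible set, $r$ | 2 | 3 | 4 | Any size |
|---|---|---|---|---|
| Factor, rounded up | 1.419 | 1.612 | 1.744 | 3.331 |

The Malawi cash-transfer menus analysed by HOS have four saturations. For such a menu, the worst-case regret of ES in the limit experiment is less than 75% above the minimax regret, whatever the feasibility law.

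## 4. Optimality of the ES ranking

### 4.1 The exact factor

The two bounds of Theorem 3.1 come from different welfare configurations, so their ratio might be conservative. The next theorem shows that $1/\beta$ cannot be lowered by a better analysis or by a better rule.

**Theorem 4.1 (The cost of not knowing the law).**

*(i) (Optimal rule.) If $V=aI+b\mathbf 1\mathbf 1'$ is positive definite, then $\Gamma^*(V)=\Gamma(\delta_{\rm ES},V)$.*

*(ii) (Independent arms.) $\Gamma^*(I_K)$ is nondecreasing in $K$ and converges to $1/\beta$.*

*(iii) (Factor.) Consequently,*
$$\sup_{K,V}\ \inf_\delta\ \sup_p\ \frac{M_p(\delta,V)}{\mathcal R_p^*(V)}
=\sup_{K,V}\Gamma(\delta_{\rm ES},V)=\Bigl(\frac{1+\sqrt5}{2}\Bigr)^{5/2}.$$

Worst-case regret falls with the square root of the number of clusters. Hence ES with $\beta^{-2}=11.09\ldots$ times as many clusters always matches an analyst who knows the law. No smaller multiple suffices for all menus, whichever rule is used.

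### 4.2 The least favourable laws

Part (ii) rests on an explicit construction. Let $V=I$, and divide the menu into $N$ *ordinary* saturations and $J$ *reserve* saturations $b_0,\dots,b_{J-1}$. Fix $t_0>0$ and $\lambda>1$ with $\lambda^J\ge4$. The law $p$ generates the feasible set in three steps.

1. Draw $t$ from the density $\tfrac12\kappa\sqrt{t_0}\,t^{-3/2}$ on $[t_0,t_0\lambda^J)$, where $\kappa=(1-\lambda^{-J/2})^{-1}\in[1,2]$.
2. Include the reserve $b_j$ for which $t\in[t_0\lambda^j,t_0\lambda^{j+1})$.
3. Draw $D\sim{\rm Poisson}(e^t)$ ordinary saturations uniformly with replacement, and include them.

The largest error in such a set is about $\sqrt{2t}$. Its average is
$$W_0=\mathbb E\sqrt{2t}=\kappa\sqrt{t_0/2}\;J\log\lambda.\tag{3}$$

The informed rule $\delta_{\rm EB}$ has tuning constants $\eta>0$ and $B\in\mathbb N$. It samples $B$ ordinary saturations uniformly with replacement and computes $\widehat F(x)$, the fraction of their estimates above $x$. With $\Delta=B^{-1/4}$, it sets
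$$\widehat f(x)=\min\Bigl\{1,\frac{\widehat F(x-\Delta)-\widehat F(x)}{\Delta}\Bigr\},\qquad 
\widehat m(x)=x-\frac{\widehat f(x)}{\widehat F(x)+\eta}.$$
The function $\widehat m$ discounts an ordinary estimate for the winner's curse. The rule gives each ordinary saturation the score $X_k$ and each reserve the score
$$c_j=\inf\{x:\widehat m(x)\ge X_{b_j}\}\in[X_{b_j},\,X_{b_j}+1/\eta].$$
It then ranks by score.

**Proposition 4.1 (Separation).** *For every $\lambda>1$ and $J$ with $\lambda^J\ge4$, there are $t_0,\eta,B$ and $N$ such that*
$$M_p(\delta_{\rm ES},I)\ge\lambda^{-2}W_0,\qquad 
M_p(\delta_{\rm EB},I)\le\Bigl(\beta+\frac{\sqrt2}{J\log\lambda}\Bigr)W_0 .$$

ES fails when each reserve is much better than the ordinary saturations but is outscored by the luckiest of them. The substance of the proposition is the second inequality. It holds for every welfare vector, including those with highly irregular ordinary welfare levels.

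The menus required are extremely large. The proposition identifies the best universal guarantee and does not predict the gain in a small experiment.

### 4.3 Two special cases

The next result shows that the varying size of the feasible set matters in the construction. It also shows that the factor 1.42 does not extend from the Kendall loss to the choice of the best treatment.

**Proposition 4.2.**

*(i) (Fixed size.) There is a sequence $\varepsilon_r\to0$ such that $M_p(\delta_{\rm ES},I_K)\le(1+\varepsilon_r)\mathcal R_p^*(I_K)$ for every $K$ and every $p$ supported on sets of exactly $r$ elements.*

*(ii) (Treatment choice.) If $p$ is the point mass on the whole menu, then*
$$2\le\sup_{K,V}\frac{M_p(\delta_{\rm ES},V)}{\mathcal R_p^*(V)}\le\frac1\beta.$$

We do not determine the supremum in part (ii), or the value of $\Gamma^*(I_K)$ for a given $K\ge3$.

### 4.4 Local asymptotics

Consider the experiment with $C$ clusters under Assumptions 2.1, 2.2 and 4.1 of HOS. Let $U(P)$ be the welfare vector, equal to $u_0\mathbf 1$ at the reference distribution. Let $\widehat U^{\rm eff}$ be their efficient estimator, $V$ its asymptotic covariance, and $\mathcal B_C(b)$ their Hellinger neighbourhood of radius $b/\sqrt C$. We use two of their results.

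- **(H1)** There is a locally asymptotically normal submodel $P_{C,h}$ with limit experiment $\mathcal N(h,V)$ and $\sqrt C\{U(P_{C,h})-u_0\mathbf 1\}\to h$. If $4b^2>h'V^{-1}h$, then $P_{C,h}\in\mathcal B_C(b)$ for large $C$. This is Step 1 of the proof of their Theorem 4.1.
- **(H2)** For $P_C\in\mathcal B_C(b)$, the vectors $h_C=\sqrt C\{U(P_C)-u_0\mathbf 1\}$ lie in a compact set determined by $b$, and $\sqrt C\{\widehat U^{\rm eff}-U(P_C)\}$ converges in distribution to $\mathcal N(0,V)$. These are their Lemmas B.1 and B.2.

The local maximum regret of a sequence of rules is
$$M_p^{\rm loc}(\delta_\cdot)=\lim_{b\to\infty}\limsup_{C\to\infty}\sup_{P\in\mathcal B_C(b)}\sqrt C\,\mathbb E_PL_p(\delta_C,U(P)).$$
Define $\mathcal R_p^{\rm loc}$ by replacing $\limsup_C$ with $\liminf_C\inf_{\delta_C}$.

**Corollary 4.1 (Cluster experiments).** *For every $p$, $\mathcal R_p^{\rm loc}=\mathcal R_p^*(V)$, and the ranking of $\widehat U^{\rm eff}$ has local maximum regret $M_p(\delta_{\rm ES},V)$. Every sequence of rules satisfies*
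$$\sup_p M_p^{\rm loc}(\delta_\cdot)/\mathcal R_p^{\rm loc}\ge\Gamma^*(V).$$

A balanced design in which all outcomes in a cluster equal one fair coin toss has $V=(K/4)I$. The factor $1/\beta$ is therefore exact within the class of saturation experiments.

## 5. Conclusion

ES needs no assumption about which saturations will remain feasible. Its maximum regret is never more than $3.3301\ldots$ times that of an analyst who knows the feasibility law, and no other rule has a better universal guarantee. With exchangeable estimates it minimizes this ratio at every menu size. The exact factor for small menus, and for choosing one treatment under a general covariance, remains open.

# Appendix

Appendix A proves all results except Proposition 4.1, which is proved in Appendix B.

## A. Proofs

**Proof of Lemma 2.1.** Randomized rules are measurable maps from $\mathbb R^K$ to the probability simplex on rankings. They form a convex, weak\*-compact subset of a finite product of copies of $L^\infty(\mathbb R^K)$. Each risk $\mathcal R_p(\cdot,h)$ is affine and continuous on this set. The minimax theorem (Sion, 1958) therefore equates $\mathcal R_p^*(V)$ with the supremum of the Bayes risks of finitely supported priors.

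Under any integrable prior, a choice from $A$ has expected welfare at most $\mathbb E\max_{k\in A}\mathbb E(h_k\mid X)$. Ranking by posterior means attains this for all $A$ together. □

**Proof of Theorem 3.1.** (i) Under the prior $h\sim\mathcal N(0,\tau^2V)$, the vector $h$ is distributed as $\tau Z$. Its posterior mean is distributed as $\tau^2(1+\tau^2)^{-1/2}Z$. By the preceding paragraph, the Bayes risk is $\{\tau-\tau^2(1+\tau^2)^{-1/2}\}W_p(V)$. Maximize over $\tau$.

(ii) Fix $A$ and $h$, and let $k^*$ maximize $h_k$ on $A$. The Gaussian vector $(Z_k-Z_{k^*})_{k\in A}$ has rank at most $r-1$. It can therefore be represented as $\chi Hu$, where $H$ is a fixed matrix, $u$ is uniform on the unit sphere of $\mathbb R^{r-1}$, and $\chi\sim\chi_{r-1}$ is independent of $u$. Given $u$, define
$$\psi(y)=\max_{k\in A}\{h_k-h_{k^*}+y(Hu)_k\},\qquad y\ge0 .$$
This function is convex, piecewise linear and nonnegative, with $\psi(0)=0$. Hence $\psi(y)=\sum_i\nu_i(y-y_i)_+$, where $\nu_i,y_i\ge0$ and $\sum_i\nu_i=\max_k(Hu)_k$.

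Away from the kinks, the regret of ES on $A$ at $\chi=y$ is
$$y\psi'(y)-\psi(y)=\sum_i\nu_iy_i\mathbf 1\{y>y_i\}.$$
Its expectation over $\chi$ is at most $\gamma_{r-1}\,\mathbb E\chi\,\max_k(Hu)_k$. Averaging over $u$ gives
$$\gamma_{r-1}\,\mathbb E\max_{k\in A}(Z_k-Z_{k^*})=\gamma_{r-1}\,\mathbb E\max_{k\in A}Z_k.$$
Average over $A$. Part (iii) follows from (i) and (ii). □

**Proof of Theorem 4.1.** (i) We apply the symmetry argument of Eaton (1967) to welfare and feasibility jointly. Fix $p$ and $h$. Draw $A_0\sim p$ and an independent uniform permutation $\sigma$. Put $(A,\tilde h)=(\sigma A_0,\sigma h)$ and $X=\tilde h+Z$.

Given $A$, the law of $\tilde h$ is invariant under exchanging any $k,l\in A$. The likelihood ratio of $\tilde h$ to its exchanged version is $\exp\{(\tilde h_k-\tilde h_l)(X_k-X_l)/a\}$. Pairing the two versions shows that $\mathbb E(\tilde h_k-\tilde h_l\mid X,A)\ge0$ whenever $X_k\ge X_l$. Thus ES is a Bayes choice even when $A$ is observed.

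The risk of ES and the minimax regret are invariant under relabelling. Hence, for every rule $\delta$,
$$\mathcal R_p(\delta_{\rm ES},h)\le\frac1{K!}\sum_\sigma\mathcal R_{\sigma p}(\delta,\sigma h)\le\Gamma(\delta,V)\,\mathcal R_p^*(V).$$
Take suprema over $h$ and $p$.

(ii) Adding an independent arm that is never feasible leaves the regret of ES unchanged. It also leaves the minimax regret unchanged, because the extra observation can be ignored, or simulated with mean zero. Monotonicity now follows from (i). By (i) and Proposition 4.1,
$$\lim_{K\to\infty}\Gamma^*(I_K)\ge\lambda^{-2}\Bigl(\beta+\frac{\sqrt2}{J\log\lambda}\Bigr)^{-1}.$$
Let $J\to\infty$ and then $\lambda\downarrow1$. Theorem 3.1 gives the reverse inequality and completes (iii). □

**Proof of Proposition 4.2.** (i) Fix $\varepsilon\in(0,1)$ and put $u=(1-\varepsilon)\sqrt{2\log r}$. Let the $h_k$ be independent, equal to $u$ with probability $(\log r)/r$ and to zero otherwise. Each posterior mean is the same increasing function of the corresponding $X_k$, so ES is Bayes.

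With probability tending to one as $r\to\infty$, a set of size $r$ contains between $1$ and $2\log r$ arms of welfare $u$. Their largest estimate is $u+o_P(\sqrt{\log r})$. The largest of the other estimates is $\{1+o_P(1)\}\sqrt{2\log r}$. The Bayes risk, which depends on neither $K$ nor $p$, is therefore $\{1-o(1)\}u$. On the other hand, $M_p(\delta_{\rm ES},I)\le W_p(I)\le\sqrt{2\log r}$. Let $\varepsilon\downarrow0$.

(ii) Theorem 3.1 gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1/2)$ and a dimension $n$. Choose unit vectors $v_1,\dots,v_{K-1}\in\mathbb R^n$ with $\max_kv_k'y\ge(1-\varepsilon)|y|$ for all $y$, and put $v_K=0$. Let $H$ have rows $v_k'$, and let $Q$ be the orthogonal projection onto the complement of its column space. Take $V=HH'+Q/K$.

Write $h=H\theta+g$ with $g=Qh$. Observing $X$ is equivalent to observing
$$Y=(H'H)^{-1}H'X=\theta+\xi,\qquad \widehat g=QX.$$
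Here $\xi\sim\mathcal N(0,I_n)$ is independent of $\widehat g-g$, and $\mathbb E|\widehat g-g|\le1$.

Fix a finitely supported prior and work conditionally on $\widehat g$. Then $\xi$ is still standard normal and independent of $\theta$. Put $\widehat\theta=\mathbb E(\theta\mid Y)$ and $\Psi(y)=\max_k(\widehat g_k+v_k'y)$. Since $\Psi$ is convex and 1-Lipschitz, Jensen's inequality gives
$$\mathbb E\Psi(\theta)-\mathbb E\Psi(\widehat\theta)\le\mathbb E\bigl|\theta-\mathbb E(\widehat\theta\mid\theta)\bigr|.$$
Because $Y-\widehat\theta=\mathbb E(\xi\mid Y)$ and $\mathbb E(\xi\mid\theta)=0$,
$$2\{\theta-\mathbb E(\widehat\theta\mid\theta)\}=\mathbb E\{2\mathbb E(\xi\mid Y)-\xi\mid\theta\}.$$
Expanding the square shows that $\mathbb E|2\mathbb E(\xi\mid Y)-\xi|^2=\mathbb E|\xi|^2=n$. Hence $\mathbb E\Psi(\theta)-\mathbb E\Psi(\widehat\theta)\le\sqrt n/2$.

This difference is the expected regret of choosing the arm that attains $\Psi(\widehat\theta)$, when welfare is evaluated at $\widehat g+H\theta$. Averaging over $\widehat g$ and replacing it by $g$ adds at most $2$. Lemma 2.1 gives $\mathcal R_p^*(V)\le\sqrt n/2+2$.

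Finally, let $h_K=(1-2\varepsilon)\sqrt n$ and $h_k=0$ for $k<K$. Then
$$\max_{k<K}X_k-X_K\ge(1-\varepsilon)|\xi|-h_K-2|\widehat g-g|,$$
which is positive with probability tending to one. So ES has regret $\{1-2\varepsilon-o(1)\}\sqrt n$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. □

**Proof of Corollary 4.1.** The loss is continuous in welfare, positively homogeneous and invariant to common shifts. Thus $\sqrt C L_p(d,U(P_C))=L_p(d,h_C)$.

Apply an almost everywhere continuous rule $\delta$ to $\sqrt C(\widehat U^{\rm eff}-u_0\mathbf 1)$. By (H2), its scaled risk converges to $\mathcal R_p(\delta,h)$ along any subsequence with $h_C\to h$. Together with (H1), this proves the claim for ES.

Any randomized rule is the almost everywhere limit of its continuous Gaussian smoothings. By dominated convergence, their risks converge uniformly on compact sets of $h$. Smoothing a nearly minimax rule, separately for each $b$, gives $\mathcal R_p^{\rm loc}\le\mathcal R_p^*(V)$.

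Conversely, take any sequence of rules. Along a subsequence, the ranking and the score of the submodel in (H1) converge jointly under the reference distribution. By Le Cam's third lemma and the asymptotic representation theorem (van der Vaart, 1998, Chapters 6–9), there is one randomized Gaussian rule $\delta$ whose distribution under each $h$ is the limiting distribution of the ranking under $P_{C,h}$. Hence $M_p^{\rm loc}(\delta_\cdot)\ge M_p(\delta,V)$ for all $p$.

Apply the same argument to nearly optimal rules along a subsequence attaining the lower limit in $\mathcal R_p^{\rm loc}$. It bounds $\mathcal R_p^{\rm loc}$ below by the Bayes risk of every finitely supported prior. Lemma 2.1 gives $\mathcal R_p^{\rm loc}\ge\mathcal R_p^*(V)$, and the last claim follows. □

## B. The separation result

### B.1 An inequality for Gaussian mixtures

Let $\theta$ have finite support with largest point $\theta_{\max}$, and let $Y=\theta+\xi$ with $\xi$ an independent standard normal variable. Write $\bar F(x)=\mathbb P(Y>x)$ and $f=-\bar F'$. Define the following functions of $x$:
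$$s=-\log\bar F,\qquad z=\frac f{\bar F},\qquad a=s-\frac{z^2}2,\qquad m_\eta=x-\frac f{\bar F+\eta},\qquad m=m_0 .$$

**Lemma B.1.**

*(i) For $\eta\ge0$, $m_\eta$ is smooth and strictly increasing. The range of $m$ is $(-\infty,\theta_{\max})$.*

*(ii) $a'=zm'$ and $a>0$. In particular, $z\le\sqrt{2s}$.*

*(iii) $\mathbb P\{\theta>m(x)\}\le e^{-a(x)}\{1+\sqrt{2\pi}\,z(x)\}$.*

The inequality in (ii) is a tail analogue of a score bound of Jiang and Zhang (2009).

**Proof.** (i) We have
$$\bar F(x)+\eta=\int\{\mathbb P(\theta>u)+\eta\}\varphi(x-u)\,du.$$
Thus $m_\eta(x)$ is the mean of the density proportional to $\{\mathbb P(\theta>u)+\eta\}e^{xu-u^2/2}$, and $m_\eta'(x)$ is its variance. For $\eta=0$ the density is supported on $(-\infty,\theta_{\max})$, and its mean tends to the endpoints as $x\to\pm\infty$.

(ii) Since $s'=z$ and $m=x-z$, we get $a'=z(1-z')=zm'>0$. Also $a(x)\to0$ as $x\to-\infty$.

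(iii) If $\theta>m(x)$, then $x-\theta<z$. Because $\Phi/\varphi$ is increasing,
$$1=\Phi(\theta-x)+\Phi(x-\theta)\le\Phi(\theta-x)+\varphi(x-\theta)\frac{\Phi(z)}{\varphi(z)}.$$
The right side is nonnegative for every $\theta$. Taking expectations gives
$$\mathbb P\{\theta>m(x)\}\le\bar F+\frac f{\varphi(z)}=e^{-s}+\sqrt{2\pi}\,ze^{-a}\le e^{-a}(1+\sqrt{2\pi}\,z).\qquad\square$$

### B.2 Proof of Proposition 4.1

We choose $t_0$, $\eta$, $B$ and $N$ in that order. None of the choices depends on $h$.

*Step 1: independent errors.* Consider an auxiliary experiment in which each of the $D+B$ draws of an ordinary saturation receives a fresh standard normal error. It can be coupled to agree with the actual experiment unless some saturation is drawn twice. Given $D$, this has probability at most $(D+B)^2/N$.

Every score of $\delta_{\rm EB}$ lies in $[X_k,X_k+1/\eta]$, so its regret on $A$ is at most $1/\eta+2\max_{k\in A}|Z_k|$. Given the draws, the expectation of this bound is at most $1/\eta+2(D+1)$. All moments of $D$ are finite. For large $N$, the actual risk therefore exceeds the auxiliary risk by at most $1$, uniformly in $h$. Steps 2 to 4 bound the auxiliary risk.

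Apply Lemma B.1 with $\theta$ equal to the welfare of a uniformly drawn ordinary saturation. Among the $D$ feasible draws, let $\theta^*$ be the largest welfare, $Y^*$ the largest estimate, and $\xi^*$ the error of that estimate. Terms involving these variables are zero when $D=0$. Write $\mathbb E_j$ for expectation given that the reserve is $b_j$, and put $u_j=h_{b_j}$. The conditional risk is
$$\mathbb E_j(\theta^*-u_j)_+-\mathbb E_j\bigl[(Y^*-\xi^*-u_j)\mathbf 1\{Y^*>c_j\}\bigr].\tag{4}$$
We compare both terms with $\mathbb E_j\{m(Y^*)-u_j\}_+$.

Define $\Lambda_j(q)=\mathbb E_j\{1-\exp(-qe^t)\}$ for $q\ge0$, and let $\Lambda$ be its average over $j$. These functions are increasing and concave. For $q\le1$, $\Lambda_j(q)$ is the conditional probability that at least one feasible draw falls in a given set of probability $q$. If $G$ is an independent standard Gumbel variable, then
$$\Lambda(e^{-y})=\mathbb P(t+G>y),$$
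and the same identity holds given $j$. In particular, $s(Y^*)$ on $\{D>0\}$ has the distribution of $t+G$ on $\{t+G>0\}$.

*Step 2: the best feasible welfare.* Integrate tail probabilities, substitute $u=m(x)$ and apply Lemma B.1(iii):
$$
\begin{aligned}
\mathbb E_j(\theta^*-u_j)_+-\mathbb E_j\{m(Y^*)-u_j\}_+
&=\int_{\{m>u_j\}}\bigl[\Lambda_j(\mathbb P\{\theta>m\})-\Lambda_j(e^{-s})\bigr]m'\,dx\\
&\le\int_{\mathbb R}\bigl[\Lambda_j\bigl(e^{-a}(1+\sqrt{2\pi}z)\bigr)-\Lambda_j(e^{-s})\bigr]m'\,dx .
\end{aligned}
$$
The last integrand is nonnegative, which permits the larger domain. The bound no longer involves $u_j$, so averaging over $j$ replaces $\Lambda_j$ by $\Lambda$. Concavity gives
$$\Lambda\bigl(e^{-a}(1+\sqrt{2\pi}z)\bigr)\le\Lambda(e^{-a})+\sqrt{2\pi}\,z\,e^{-a}\Lambda'(e^{-a}).$$
Now use $m'\,dx=da/z$, $s=a+z^2/2$ and $\int_0^\infty e^{-a}\Lambda'(e^{-a})\,da\le1$. The averaged difference is at most
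$$\sqrt{2\pi}+\int_0^\infty\sup_{z>0}\frac{\mathbb P(a<t+G\le a+z^2/2)}z\,da
\le\sqrt{2\pi}+\mathbb E\int_{-G}^\infty\omega(a)\,da,$$
where $\omega(a)=\sup_{z>0}\mathbb P(a<t\le a+z^2/2)/z$. This bound does not depend on $h$.

For $a\ge t_0\lambda^J$, $\omega(a)=0$. For $t_0\le a<t_0\lambda^J$, the substitution $z=\sqrt{2a}/\tau$ gives
$$\omega(a)\le\kappa\sqrt{t_0}\,\sup_{z>0}\frac{a^{-1/2}-(a+z^2/2)^{-1/2}}z
=\frac{\kappa\sqrt{t_0/2}}a\,\sup_{\tau>0}\Bigl\{\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Bigr\}.$$
By (1) and (3), this range contributes at most $\beta W_0$.

The density of $t$ is at most $1/t_0$, so for every $a$,
$$\omega(a)\le\sup_{z>0}\min\{1/z,\ z/(2t_0)\}=(2t_0)^{-1/2}.$$
Using this for $a<t_0$, we obtain
$$\mathbb E(\theta^*-u_j)_+-\mathbb E\{m(Y^*)-u_j\}_+\le\beta W_0+\frac{t_0+\mathbb E|G|}{\sqrt{2t_0}}+\sqrt{2\pi}.\tag{5}$$

*Step 3: the winner's curse.* The threshold $c_j$ is independent of the feasible draws given $j$, so condition on $c_j=c$. Let $g_j(y)=e^{-y}\Lambda_j'(e^{-y})$ be the density of $t+G$ given $j$. Summing over which draw is largest, and using $\mathbb E(\xi\mid Y=x)f(x)=-f'(x)$, gives
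$$\mathbb E_j[\xi^*\mathbf 1\{Y^*>c\}]=-\int_c^\infty\Lambda_j'(\bar F(x))f'(x)\,dx.$$
Integrate by parts, with $\Lambda_j'(\bar F)=e^sg_j(s)$ and $f=ze^{-s}$. Regarding $z$ as a function of $s$ inside the integral, the result is
$$z(c)\,g_j(s(c))+\int_{s(c)}^\infty z\,\{g_j(s)+g_j'(s)\}\,ds.$$
The integral of $zg_j$ equals $\mathbb E_j[z(Y^*)\mathbf 1\{Y^*>c\}]$. Since $z\le\sqrt{2s}$ and $g_j(y)\le\int_y^\infty|g_j'|$, the other two terms sum to at most
$$2\int_0^\infty\sqrt{2s}\,|g_j'(s)|\,ds.\tag{6}$$

Given $j$, the density of $t$ is monotone on an interval of length at least $t_0(\lambda-1)$, where it varies by a factor of at most $\lambda^{3/2}$. Its total variation on $\mathbb R$ is therefore at most $2\lambda^{3/2}/\{t_0(\lambda-1)\}$. The function $g_j$ is its convolution with the Gumbel density, so (6) is at most
$$\frac{4\lambda^{3/2}}{t_0(\lambda-1)}\,\mathbb E\sqrt{2(t_0\lambda^J+|G|)}.$$
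This is at most $1$ for large $t_0$. Because $m(x)=x-z(x)$,
$$\mathbb E\bigl[(Y^*-\xi^*-u_j)\mathbf 1\{Y^*>c_j\}\bigr]\ge\mathbb E\bigl[\{m(Y^*)-u_j\}\mathbf 1\{Y^*>c_j\}\bigr]-1.\tag{7}$$

*Step 4: the estimated threshold.* By Lemma B.1(ii),
$$0\le m_\eta-m=\frac{z\eta}{\bar F+\eta}\le\frac{\sqrt{2s}\,\eta}{e^{-s}+\eta}.$$
The law of $s(Y^*)$ does not depend on $h$. By dominated convergence, we can choose $\eta$ so that $\mathbb E(m_\eta-m)(Y^*)\le1$ for all $h$.

Let $e_B=\sup_x|\widehat F-\bar F|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb Ee_B=O(B^{-1/2})$ uniformly in $h$. Since $f\le1$ and $|f'|\le1$,
$$\sup_x|\widehat m-m_\eta|\le\frac{\Delta+2e_B/\Delta}\eta+\frac{e_B}{\eta^2}.$$
Choose $B$ so that the expectation of the right side is at most $1/5$. The definition of $c_j$ and the continuity of $m_\eta$ give $|m_\eta(c_j)-X_{b_j}|\le\sup_x|\widehat m-m_\eta|$. Hence
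$$\mathbb E|m_\eta(c_j)-u_j|\le\tfrac15+\sqrt{2/\pi}<1.$$

Since $m_\eta$ is increasing and $m_\eta\ge m$, every $y$ satisfies
$$
\begin{aligned}
\{m(y)-u_j\}\mathbf 1\{y>c_j\}
&\ge\{m_\eta(y)-m_\eta(c_j)\}_+-|m_\eta(c_j)-u_j|-(m_\eta-m)(y)\\
&\ge\{m(y)-u_j\}_+-2|m_\eta(c_j)-u_j|-(m_\eta-m)(y).
\end{aligned}
$$
Thus the right side of (7) is at least $\mathbb E\{m(Y^*)-u_j\}_+-4$. Combining this with (4), (5) and Step 1,
$$M_p(\delta_{\rm EB},I)\le\beta W_0+\frac{t_0+\mathbb E|G|}{\sqrt{2t_0}}+\sqrt{2\pi}+5\le\beta W_0+\sqrt{t_0}$$
for large $t_0$. By (3), $\sqrt{t_0}\le\sqrt2\,W_0/(J\log\lambda)$. This proves the second inequality of the proposition.

*Step 5: the regret of ES.* Give every ordinary saturation welfare zero, and put $u_j=(2t_0\lambda^{j-1})^{1/2}$. Whenever $b_j$ is feasible,
$$\sqrt{2t}/\lambda\le u_j\le\sqrt{2t/\lambda}.$$
In the auxiliary experiment, the probability given $t$ that ES selects the reserve is at most
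$$\mathbb E\exp\bigl\{-e^t\,\Phi(-\sqrt{2t/\lambda}-\xi)\bigr\}.$$
Since $\lambda>1$, dominated convergence shows that this tends to zero as $t\to\infty$. For large $t_0$, and then large $N$, ES in the actual experiment therefore selects an ordinary saturation with probability at least $1/\lambda$ for every $t$ in the support. Its regret on that event is $u_j$. Hence
$$M_p(\delta_{\rm ES},I)\ge\lambda^{-2}\,\mathbb E\sqrt{2t}=\lambda^{-2}W_0.\qquad\square$$
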